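\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\lcm}{lcm}

\title{Gilbert--Varshamov Type Bounds on Mixed Level\\ Orthogonal Arrays without Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider mixed level orthogonal arrays with $n$ columns and strength $t$, with repeated rows allowed. Let $V$ be the size of a Hamming ball of radius $t$ in the set $X$ of possible rows. \"Ozbudak and Sezer found the growth rates of the Rao and Gilbert--Varshamov bounds for these arrays. The latter bound promises an array with about $V$ rows, but it requires all alphabet sizes to be powers of one prime. We treat arbitrary alphabet sizes $s_1,\dots,s_\sigma$. Suppose that these sizes and their proportions are fixed, and that $t/n\to\mu$ with $0<\mu<1-1/\min_i s_i$. We prove that, for large $n$, an array with $N$ rows exists whenever $N\ge Cn^{7/2}V$ and $N$ is a multiple of the number $L$ that divisibility requires. If in addition $L$ grows at a higher exponential rate than $V$, the least number of rows is exactly $L$. When the alphabet sizes are powers of one integer, prime or not, we obtain arrays with $O(V\log^{7/2}|X|)$ rows for all $n$ and $t$. The proofs are nonconstructive. They combine random sampling with the geometry of lattices.
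\end{abstract}

\section{Introduction}
An orthogonal array (OA) of strength $t$ is a list of $N$ experiments on $n$ factors in which any $t$ factors run through all combinations of their levels equally often. Since every row is an experiment to be paid for, one wants to know the least possible number of rows, $N_{\min}$. This paper is mainly about the case where $t$ is proportional to $n$.

Let $V(r)$ be the size of a Hamming ball of radius $r$ in the set $X$ of possible rows. The Rao bound \cite{Rao,HSS} says that $N_{\min}\ge V(\lfloor t/2\rfloor)$. The main convergence theorem of \"Ozbudak and Sezer \cite[Theorem 4.2]{OS} identifies the growth rate of this bound. If the alphabet sizes $s_i$ and their proportions are fixed and $t=\mu n$, the rate is $G(\mu/2)$, where $G$ is the value of the concave program \eqref{e:G} below. The same authors show that $G(\mu)$ is the growth rate of a Gilbert--Varshamov (GV) type sufficient bound. That bound is obtained by dualizing linear error-block codes \cite{FXH,LO}, and so it applies only when all the $s_i$ are powers of one prime. For other alphabets the analysis in \cite{OS} gives only the lower bound $G(\mu/2)$ on the growth rate of $N_{\min}$.

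We supply an upper bound for arbitrary alphabets, and for a range of parameters we find $N_{\min}$ exactly. One more quantity enters. The number of rows must be divisible by the least common multiple $L$ of the products of the alphabet sizes of $t$ columns; see, for example, \cite{BM}. Let $D(\mu)$ be the growth rate of $L$, and assume $0<\mu<1-1/\min_i s_i$. Theorem \ref{t:main} states that, for large $n$, \emph{every} multiple of $L$ above a constant times $n^{7/2}V(t)$ is the number of rows of an OA. Therefore
\[
\limsup_n \frac1n\log N_{\min}\le \max\{D(\mu),G(\mu)\},
\]
and $N_{\min}=L$ for all large $n$ if $D(\mu)>G(\mu)$. The first example of \cite{OS}, which has alphabet sizes $13,10,7,5$ in equal proportions and $\mu=0.05$, is of this kind. There the Rao bound grows at rate $0.1681$. We find that $N_{\min}=910^t$ for large $n$, so that the true rate is $0.3407$.

For larger $\mu$ we prove a bound with one additional term. Some restriction on $\mu$ is needed for the statement about all multiples of $L$ (Remark \ref{r:sharp}). If one asks only for a small array, and the alphabet sizes are powers of one integer, no restriction is needed. In that case Theorem \ref{t:pure} gives
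\[
N_{\min}\le C\,V(t)\,(1+\log|X|)^{7/2}
\]
for all $n$ and $t$, with an absolute constant $C$. This covers fixed level arrays over every alphabet. We do not determine the growth rate of $N_{\min}$ when $D(\mu)<G(\mu)$.

For codes, the GV bound follows from a greedy argument that works over all alphabets, mixed or not \cite{YAPW}. Passing from a code to an array uses linearity. The classical remedy is to build one array for each prime and take their product. Each prime then contributes a ball volume of its own. The closest earlier result is that of Kuperberg, Lovett and Peled \cite{KLP}. For a single alphabet of arbitrary size $s$, they showed that divisibility suffices when $\min(N,s^n-N)\ge(csn/t)^{ct}$, where $c$ is an absolute constant. Harvey and Sahami \cite{HS} constructed arrays with $(csn/t)^{35t}$ rows. These bounds are of the form $V(t)^{O(1)}$, so they give the growth rate only up to a constant factor. Our bounds have $V(t)$ to the first power, with no loss exponential in $t$. On the other hand, the arrays of \cite{KLP} have distinct rows and those of \cite{HS} are explicit, and we claim neither property.

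As in \cite{KLP}, we view an OA as a nonnegative integer solution of a linear system. We do not use their local central limit theorem. We take a positive real solution supported on a random sample of rows, and round it with a discrete Gaussian measure in the manner of Banaszczyk \cite{Ban}. The obstacles to rounding are integer functions that are close, on the sample, to functions of degree at most $t$. The reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS} confines them to a subspace of small dimension. The main new step is to extend these functions from the sample to all of $X$, and to show that the extensions lie in a space that is invariant under permutations of the symbols and has dimension $O(V(t)\log|X|)$. The integer points of such a space can then be studied by induction on the number of columns.

The paper is organized as follows. Section \ref{s:defs} fixes the notation and recalls the known bounds. Section \ref{s:lattice} reduces the existence of an OA to a condition on a lattice. Section \ref{s:sampling} studies this condition for a random sample, and Section \ref{s:invariant} contains the arithmetic of invariant subspaces. Section \ref{s:GV} combines them into two sufficient bounds for finite $n$. Section \ref{s:asymptotic} derives the growth rates, and Section \ref{s:numerical} gives two examples.

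\section{Definitions and Bounds}\label{s:defs}
Let $q_1,\dots,q_n\ge2$ be the alphabet sizes of the columns and let $1\le t\le n$. Set
\[
X=\prod_{j=1}^n\{0,\dots,q_j-1\},\qquad \ell=1+\log|X|.
\]
Logarithms are natural. The letter $C$ denotes positive absolute constants, which may change from line to line.

\begin{definition}
An OA of strength $t$ with $N\ge1$ rows is a list of $N$ elements of $X$, not necessarily distinct, with the following property. For each set $I$ of $t$ columns, all $\prod_{j\in I}q_j$ possible strings occur equally often among the restrictions of the rows to $I$. We call $N$ a \emph{run size} if such a list exists, and denote the least run size by $N_{\min}$.
\end{definition}

Define
\[
V(r)=\sum_{|I|\le r}\ \prod_{j\in I}(q_j-1),\qquad V=V(t),\qquad
L=\lcm\Big\{\prod_{j\in I}q_j:\ |I|\le t\Big\},
\]
where $I$ ranges over sets of columns. Note that $V\le|X|$. Every run size is a multiple of $L$. Together with the Rao bound this gives
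\begin{equation}\label{e:lower}
N_{\min}\ge\max\{L,\ V(\lfloor t/2\rfloor)\}.
\end{equation}
Our sufficient bound also involves
\[
c(q)=\frac{q\log q}{q-1},\qquad
\omega(u)=\max\Big\{\sum_{j=1}^n u_jc(q_j):\ 0\le u_j\le1,\ \sum_j u_j\le u\Big\}.
\]
The function $\omega$ is concave and nondecreasing on $[0,\infty)$, and $\omega\le2\log|X|$.

\section{Lattice Representation}\label{s:lattice}
For $f\in\R^X$, let $\av(f)$ be the average of $f$ over $X$. We give $\R^X$ the norm $\|f\|=\av(f^2)^{1/2}$. The spaces $\R^m$ carry the usual inner product and the usual norm $|\cdot|$. A subspace $Y$ of $\R^X$ or of $\R^m$ is \emph{rational} if it is spanned by integer vectors, and $Y_\Z$ denotes the lattice of its integer vectors.

The group $\Gamma=\prod_j\mathrm{Sym}(q_j)$ acts transitively on $X$ by permuting the symbols of each column. A subspace of $\R^X$ is \emph{invariant} if $\Gamma$ preserves it. For a set $I$ of columns, let ${\mathcal H}_I$ be the tensor product of the zero-sum functions in the columns of $I$ and the constants in the other columns. These spaces form an orthogonal decomposition of $\R^X$ into pairwise nonisomorphic irreducible representations. Hence the invariant subspaces are exactly the sums of some of the ${\mathcal H}_I$, and they are rational.

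Let $P=P_t=\bigoplus_{|I|\le t}{\mathcal H}_I$. This is the span of the functions that depend on at most $t$ columns, and $\dim P=V$. For $\alpha\in X$, let $|\alpha|$ be the number of nonzero entries of $\alpha$. The functions
\[
\varphi_\alpha(x)=\prod_{j:\,\alpha_j\ne0}1_{\{x_j=\alpha_j\}},\qquad\alpha\in X,
\]
form a basis of $\Z^X$, being products of bases for the single columns. Those with $|\alpha|\le t$ therefore form a basis of $P_\Z$. It follows that
\begin{equation}\label{e:div}
L\av(f)\in\Z\qquad\text{for all }f\in P_\Z.
\end{equation}

For a list $T=(x_1,\dots,x_M)\in X^M$, write $R_Tf=(f(x_1),\dots,f(x_M))$. Suppose that $z\in\Z^M$ is nonnegative and that
\begin{equation}\label{e:rep}
\langle z,R_Tf\rangle=N\av(f)\qquad\text{for all }f\in P.
\end{equation}
Taking $z_k$ copies of each $x_k$ then gives an OA with $N$ rows. Our task is to solve \eqref{e:rep}.

\subsection{Facts about lattices}
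For a rational subspace $Y$, let $h(Y)$ be the logarithm of the covolume of $Y_\Z$ in $Y$, with $h(0)=0$. In $\R^m$ the number $e^{2h(Y)}$ is a positive integer, and in $\R^X$ so is $|X|^{\dim Y}e^{2h(Y)}$. Thus all the minima of $h+\beta\dim$ taken below are attained. We use the standard inequality (see \cite{Gra,RS})
\begin{equation}\label{e:submod}
h(Y\cap Y')+h(Y+Y')\le h(Y)+h(Y').
\end{equation}

For rational $U\subset Y$, we identify $Y_\Z/U_\Z$ with the orthogonal projection of $Y_\Z$ on $U^\perp$. Its covolume is $e^{h(Y)-h(U)}$. Each of its sublattices has finite index in $U'_\Z/U_\Z$ for some rational $U'$ between $U$ and $Y$. Consequently:
\begin{equation}\label{e:quot}
\parbox{0.82\textwidth}{if $U$ minimizes $h+\beta\dim$ among the rational subspaces between $U$ and $Y$, then every sublattice of $Y_\Z/U_\Z$ of rank $k$ has covolume at least $e^{-\beta k}$.}
\end{equation}

\begin{theorem}[Reverse Minkowski theorem \cite{RS}]\label{t:RM}
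Let $\Lambda$ be a lattice of rank $k\ge1$, all of whose sublattices have covolume at least $1$. Then $\sum_{y\in\Lambda}e^{-\pi\tau^2|y|^2}\le3/2$ for $\tau=10(\log k+2)$.
\end{theorem}

Call a lattice $\Lambda\subset\R^M$, of any rank, \emph{wide} if each of its sublattices of rank $k$ has covolume at least $e^{-2k}$, for every $k$. Its Voronoi region is the convex symmetric set
\[
\Vor(\Lambda)=\{v\in\R^M:\ |\langle v,y\rangle|<|y|^2/2\ \text{ for all }y\in\Lambda\setminus\{0\}\}.
\]
The definition shows that
\begin{equation}\label{e:vor}
v\in2\Vor(\Lambda),\quad y\in\Lambda,\quad v-y\perp y\qquad\Longrightarrow\qquad y=0.
\end{equation}
Let $\gamma_\delta$ denote the centered Gaussian measure with covariance $\delta^2I$ on the Euclidean space under consideration.

\begin{lemma}\label{l:voronoi}
Let $\Lambda\subset\R^M$ be wide, $u\ge0$, and $\delta^{-2}\ge C(\log^2(2M)+u)$. Then $\gamma_\delta(\Vor(\Lambda))\ge1-e^{-u}$.
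\end{lemma}
\begin{proof}
The complement of $\Vor(\Lambda)$ has measure at most $\sum_{y\in\Lambda\setminus\{0\}}e^{-|y|^2/8\delta^2}$. Put $y'=e^2y$, so that $|y'|\ge1$, and $\tau=10(\log M+2)$. For large $C$ we have $|y|^2/8\delta^2\ge\pi\tau^2|y'|^2+u$. Now apply Theorem \ref{t:RM} to $e^2\Lambda$.
\end{proof}

\subsection{Rounding}
The next proposition turns a real solution of \eqref{e:rep} into an integer one. Its proof uses two known devices: the tail estimate for discrete Gaussian measures \cite{Ban}, and the relation between Gaussian sums and the measure of a set with disjoint translates (compare \cite{CDLP}).

\begin{proposition}\label{p:round}
Let $T\in X^M$, $R=R_T$ and $\delta>0$. Let $Y\supset P$ be a rational subspace of $\R^X$. Assume the following.
\begin{enumerate}
\item There is $w\in\R^M$ such that $w_k\ge1/(2M)$ for all $k$ and $\langle w,Rf\rangle=\av(f)$ for all $f\in Y$.
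\item There is a convex set $E=-E\subset\R^M$ such that $\gamma_\delta(E)\ge3/4$ and
\begin{equation}\label{e:force}
\Z^M\cap(RY+2E)\subset R(Y_\Z).
\end{equation}
\end{enumerate}
Let $N\ge\delta^{-1}M\sqrt{\log(8M)}$ be an integer with $N\av(f)\in\Z$ for all $f\in Y_\Z$. Then $N$ is a run size.
\end{proposition}
\begin{proof}
Let ${\mathcal N}=(RY)^\perp$, and let $\Pi$ be the orthogonal projection on ${\mathcal N}$. The lattice $K={\mathcal N}_\Z$ has dual lattice $\Lambda=\Pi\Z^M$. Since $0\in E$, \eqref{e:force} gives $(RY)_\Z=R(Y_\Z)$. So the functional $\langle Nw,\cdot\rangle$ is integer valued on $(RY)_\Z$, which is a direct summand of $\Z^M$. Extending it to $\Z^M$, we find $z_0\in\Z^M$ with $b_0:=z_0-Nw\in{\mathcal N}$.

By \eqref{e:force}, the set $2\Pi E$ contains no nonzero point of $\Lambda$. Hence the sets $\Pi E+y$, $y\in\Lambda$, are disjoint. Since $\Pi E$ is symmetric,
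\[
\gamma_\delta(\Pi E+y)=e^{-|y|^2/2\delta^2}\int_{\Pi E}\cosh\big(\langle v,y\rangle/\delta^2\big)\,d\gamma_\delta(v)\ge\tfrac34e^{-|y|^2/2\delta^2}.
\]
Summing over $y$ gives $\sum_{y\in\Lambda\setminus\{0\}}e^{-|y|^2/2\delta^2}\le1/3$.

Put $\rho=1/(2\pi\delta)$, and $F(b)=\sum_{v\in K+b}e^{-|v|^2/2\rho^2}$ for $b\in{\mathcal N}$. By Poisson summation, $F(b)$ is a positive constant times $\sum_{y\in\Lambda}e^{-|y|^2/2\delta^2}\cos(2\pi\langle y,b\rangle)$. This sum lies in $[2/3,4/3]$, so any two values of $F$ differ by a factor of at most $2$.

Choose $\zeta\in K+b_0$ at random, with probability proportional to $e^{-|\zeta|^2/2\rho^2}$. For $v\in\R^M$, completing the square gives
\[
\E e^{\langle v,\zeta\rangle}=e^{\rho^2|\Pi v|^2/2}\,\frac{F(b_0-\rho^2\Pi v)}{F(b_0)}\le2e^{\rho^2|v|^2/2}.
\]
Therefore $\Prob(|\zeta_k|>u)\le4e^{-u^2/2\rho^2}$ for each $k$ and each $u>0$. With positive probability, then,
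\[
\max_k|\zeta_k|\le\rho\sqrt{2\log(8M)}\le N/(2M).
\]
For such a $\zeta$, the vector $z=Nw+\zeta\in z_0+K$ is integral and nonnegative, and it satisfies \eqref{e:rep}.
\end{proof}

\section{Random Sampling}\label{s:sampling}
We now examine the two assumptions of Proposition \ref{p:round} for a \emph{random list}, meaning one whose entries are independent and uniform on $X$.

\subsection{Positive weights}
The first assumption follows from standard methods for discretizing the $L^1$ and $L^2$ norms.

\begin{lemma}\label{l:weights}
Let $W$ be an invariant subspace of dimension $d\ge1$, and let $T$ be a random list of length $M\ge Cd\ell$. With probability at least $3/4$, both of the following hold.
\begin{enumerate}
\item $|R_Tf|^2\ge(M/2)\|f\|^2$ for all $f\in W$.
\item There are weights $w_k\ge1/(2M)$ with $\langle w,R_Tf\rangle=\av(f)$ for all $f\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
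Let $\phi(x)\in\R^d$ be the vector of values at $x$ of an orthonormal basis of $W$, and put $\Phi(x,y)=\langle\phi(x),\phi(y)\rangle$. Invariance and transitivity give $|\phi(x)|^2=d$. Hence $|\Phi|\le d$ and $\av(\Phi(\cdot,y)^2)=d$.

The matrices $\phi(x_k)\phi(x_k)^{\top}$ are independent and positive semidefinite, with norm $d$ and mean $I$. By the matrix Chernoff inequality \cite{Tro}, the least eigenvalue of their sum is below $M/2$ with probability at most $de^{-M/8d}\le1/8$. This gives the first statement.

For the second, let $B=\{f\in W:\av|f|\le1\}$ and define
\[
\Delta_1=\sup_{f\in B}\Big|\frac1M\sum_kf(x_k)-\av(f)\Big|,\qquad
\Delta_2=\sup_{f\in B}\Big|\frac1M\sum_k|f(x_k)|-\av|f|\Big|.
\]
Let $\epsilon_k$ be independent random signs. We use, in order, symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, the identity $f(x)=\av(\Phi(x,\cdot)f)$, and Bernstein's inequality:
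\begin{align*}
\E(\Delta_1+\Delta_2)&\le6\,\E\sup_{f\in B}\Big|\frac1M\sum_k\epsilon_kf(x_k)\Big|\\
&\le6\,\E\max_{y\in X}\Big|\frac1M\sum_k\epsilon_k\Phi(x_k,y)\Big|
\le C\Big(\sqrt{\frac{d\ell}M}+\frac{d\ell}M\Big).
\end{align*}
Thus $\Delta_1,\Delta_2\le1/3$ with probability at least $7/8$. On this event every $f\in W$ satisfies
\[
\Big|\av(f)-\frac1M\sum_kf(x_k)\Big|\le\frac13\av|f|\le\frac1{2M}\sum_k|f(x_k)|.
\]
By the Hahn--Banach theorem, the difference on the left equals $\langle v,R_Tf\rangle$ for a fixed $v$ with $\max_k|v_k|\le1/(2M)$. Take $w_k=1/M+v_k$.
\end{proof}

\subsection{Interpolation that preserves integers}
For $T\in X^m$, choose a subspace $U_T$ that minimizes $h+2\dim$ among the rational subspaces of $\R^m$ containing $R_TP$. We make the choice depend only on the subspace $R_TP$. By \eqref{e:quot}, the lattice
\[
\Lambda_T=\Z^m/(U_T)_\Z
\]
is wide. The space $R_TP$ has a basis of at most $V$ vectors $R_T\varphi_\alpha$, whose entries are $0$ or $1$. Hadamard's inequality gives $h(R_TP)\le(V/2)\log m$. Since $h(U_T)\ge0$, we obtain
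\begin{equation}\label{e:dimU}
\dim U_T\le V\big(1+\tfrac14\log m\big).
\end{equation}

Say that $T$ \emph{determines} $x\in X$ if there is $a\in U_T$ with
\begin{equation}\label{e:rule}
|a|\le1,\qquad \langle a,R_Tf\rangle=f(x)\ \ \text{for }f\in P,\qquad
\langle a,g\rangle\in\Z\ \ \text{for }g\in(U_T)_\Z.
\end{equation}
The last condition forces $a$ to have rational entries. Write $(T,x)$ for the list $T$ with $x$ appended. The conditions \eqref{e:rule} depend only on the subspace $R_{(T,x)}P$. When they can be met, we fix a solution $a_{T,x}$ that depends only on this subspace. Since $P$ is invariant, all these choices are unchanged when one element of $\Gamma$ is applied to $x$ and to all entries of $T$.

\begin{lemma}\label{l:determine}
There is an integer $m$ with $1\le m\le CV\ell$ such that, for each $x\in X$, a random list of length $m$ determines $x$ with probability at least $1/2$.
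\end{lemma}
\begin{proof}
For $T\in X^m$, let $\Psi(T)$ be the minimum of $h+\dim$ over the rational subspaces containing $R_TP$. Then $0\le\Psi(T)\le V(1+\frac12\log m)$.

Let $U^+\subset\R^{m+1}$ attain $\Psi(T,x)$, and let $U'$ be its projection on the first $m$ coordinates. The space $U'$ is rational and contains $R_TP$. There are two cases. If $U^+=U'\times\R$, then
\[
\Psi(T,x)=h(U')+\dim U'+1.
\]
Otherwise $U^+=\{(v,\langle a,v\rangle):v\in U'\}$ for some $a\in U'$. In this case $U^+_\Z$ projects onto $\{g\in U'_\Z:\langle a,g\rangle\in\Z\}$, a sublattice of some finite index $\iota$ in $U'_\Z$, and
\[
\Psi(T,x)=h(U')+\dim U'+\log\iota+\tfrac12\log(1+|a|^2).
\]
In both cases $\Psi(T,x)\ge\Psi(T)$.

We claim that $T$ determines $x$ if $\Psi(T,x)-\Psi(T)\le1/3$. Since $1/3<\frac12\log2$, this inequality puts us in the second case, with
\[
\iota=1,\qquad|a|\le1,\qquad h(U')+\dim U'\le\Psi(T)+1/3.
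\]
Let $k=\dim U_T-\dim(U_T\cap U')=\dim(U_T+U')-\dim U'$. The minimality of $U_T$ and the near minimality of $U'$ give
\[
h(U_T)+2k\le h(U_T\cap U'),\qquad h(U')-1/3\le h(U_T+U')+k.
\]
Adding these and using \eqref{e:submod}, we get $k\le1/3$. Thus $U_T\subset U'$. The second condition of \eqref{e:rule} holds for $a$ because $R_{(T,x)}P\subset U^+$, and the third holds because $\iota=1$. Replacing $a$ by its orthogonal projection on $U_T$ preserves all three conditions. This proves the claim.

Now build a random list one entry at a time. The increments of $\Psi$ from length $m$ to length $m+1$, for $1\le m\le m_0$, are nonnegative. Their sum is at most $V(1+\frac12\log(m_0+1))$. Since $\log V\le\ell$, this is at most $m_0/6$ for a suitable $m_0\le CV\ell$. So for some $m\le m_0$ the expected increment is at most $1/6$. By Markov's inequality and the claim, a random list of length $m$ determines an independent uniform point with probability at least $1/2$. By the transitivity of $\Gamma$, the probability is the same for every fixed point.
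\end{proof}

\subsection{An invariant subspace}
Fix $m$ as in Lemma \ref{l:determine}. For $T\in X^m$ define
\[
A_T=\{f\in\R^X:\ R_Tf\in U_T,\ \text{and } f(x)=\langle a_{T,x},R_Tf\rangle\text{ for all $x$ determined by $T$}\}.
\]
This is a rational subspace containing $P$. When $T$ is random, the law of $A_T$ is invariant under $\Gamma$. The next lemma is in the spirit of results that approximate an almost invariant subspace by an invariant one; see \cite{KP}.

\begin{lemma}\label{l:W}
There is an invariant subspace $W\supset P$ with $\dim W\le CV\ell$ such that, for independent random lists $T_1,\dots,T_J$ of length $m$,
\[
\Prob(A_{T_1}\cap\dots\cap A_{T_J}\not\subset W)\le|X|\,(3/4)^J.
\]
\end{lemma}
\begin{proof}
For a subspace $B\subset\R^X$, put
\[
\psi(B)=\E\dim(B\cap A_T)-\tfrac34\dim B.
\]
This function takes finitely many values and is invariant under $\Gamma$. The inclusion $(B\cap A_T)+(B'\cap A_T)\subset(B+B')\cap A_T$ gives
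\begin{equation}\label{e:supermod}
\psi(B+B')+\psi(B\cap B')\ge\psi(B)+\psi(B').
\end{equation}
So the sum of two maximizers of $\psi$ is a maximizer. Let $W$ be the largest maximizer. It is unique, and hence invariant. On subspaces of $P$ we have $\psi=\frac14\dim$. Then \eqref{e:supermod} gives $\psi(W+P)\ge\psi(W)$, and so $P\subset W$.

Choose $\dim W$ points of $X$ at which the values of a function in $W$ identify that function. A function in $W\cap A_T$ is identified by its restriction to $T$, which lies in $U_T$, together with its values at those chosen points that $T$ does not determine. Lemma \ref{l:determine} and \eqref{e:dimU} therefore give
\[
\E\dim(W\cap A_T)\le V\big(1+\tfrac14\log m\big)+\tfrac12\dim W.
\]
Since $\psi(W)\ge\psi(0)=0$, it follows that $\dim W\le V(4+\log m)\le CV\ell$.

Finally, put $B_0=\R^X$ and $B_i=W+(B_{i-1}\cap A_{T_i})$. Then $B_i$ contains $A_{T_1}\cap\dots\cap A_{T_i}$, and
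\[
\dim B_i-\dim W=\dim(B_{i-1}\cap A_{T_i})-\dim(W\cap A_{T_i}).
\]
Because $\psi(B_{i-1})\le\psi(W)$, the conditional expectation of the right side given $B_{i-1}$ is at most $\frac34(\dim B_{i-1}-\dim W)$. Hence $\Prob(B_J\ne W)\le\E(\dim B_J-\dim W)\le|X|(3/4)^J$.
\end{proof}

\subsection{Existence of arrays}
\begin{proposition}\label{p:exist}
Let $W$ be the subspace of Lemma \ref{l:W}.
\begin{enumerate}
\item If $N\ge CV\ell^{7/2}$ is an integer and $N\av(f)\in\Z$ for all $f\in W_\Z$, then $N$ is a run size.
\item Let $1\le Q\le|X|^2$. Suppose that $P$ minimizes $h+\frac12(\log Q)\dim$ among the rational subspaces between $P$ and $W$. Then every multiple $N$ of $L$ with $N\ge C\ell^{3/2}(V\ell^2+Q)$ is a run size.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part set $Q=1$. Let $C_1$ be a large absolute constant, and let $J$ be the least integer with $M:=mJ\ge C_1V\ell^2+2Q$. Then
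\[
J\ge C_1\ell/C,\qquad M\le C'(V\ell^2+Q),\qquad\log(8M)\le C'\ell,
\]
where $C'$ depends only on $C_1$. Lemmas \ref{l:weights} and \ref{l:W} show that there are lists $T_1,\dots,T_J$ of length $m$ with two properties. First, their concatenation $T$ satisfies both conclusions of Lemma \ref{l:weights} for $W$. Second, $A:=\bigcap_iA_{T_i}$ is contained in $W$. Fix such lists and write $R=R_T$. The space $A$ is rational and contains $P$. The first assumption of Proposition \ref{p:round} holds for both $Y=A$ and $Y=P$.

Write a vector of $\R^M$ in blocks, $v=(v^1,\dots,v^J)$ with $v^i\in\R^m$. Let $E$ be the convex symmetric set of all $v$ such that
\begin{itemize}
\item[(a)] $v^i\in\Vor(\Lambda_{T_i})$ for all $i$;
\item[(b)] every coordinate of $v$ has absolute value less than $1/4$;
\item[(c)] $|\langle a_{T_i,x},v^i\rangle|<1/4$ for all $i$ and all $x$ determined by $T_i$.
\end{itemize}
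Take $\delta=1/(C_2\ell)$, with $C_2$ large in terms of $C_1$. By Lemma \ref{l:voronoi}, (a) fails on a set of $\gamma_\delta$-measure at most $1/16$. Since $|a_{T_i,x}|\le1$, (b) or (c) fails on a set of measure at most $2(M+J|X|)e^{-1/(32\delta^2)}\le1/16$. Thus $\gamma_\delta(E)\ge7/8$.

We verify \eqref{e:force} for $Y=A$. Let $g=Rf+v$ with $g\in\Z^M$, $f\in A$ and $v\in2E$. Since $R_{T_i}f\in U_{T_i}$, the vectors $v^i$ and $g^i$ have the same projection on $U_{T_i}^\perp$. This projection belongs to $\Lambda_{T_i}$, so it vanishes by (a) and \eqref{e:vor}. Hence $g^i\in(U_{T_i})_\Z$.

Let $f^*\in\Z^X$ be obtained by rounding each value of $f$ to a nearest integer. By (b), $Rf^*=g$. Suppose that $T_i$ determines $x$. Then $\langle a_{T_i,x},g^i\rangle$ is an integer by \eqref{e:rule}. By (c), it differs from $f(x)=\langle a_{T_i,x},R_{T_i}f\rangle$ by less than $1/2$, so it equals $f^*(x)$. Therefore $f^*\in A_{T_i}$ for all $i$, and $g\in R(A_\Z)$. Proposition \ref{p:round} now gives the first part.

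For the second part, let $\Lambda'$ be the projection of $R(W_\Z)$ on $(RP)^\perp$. For $f\in W$, Lemma \ref{l:weights} and $M\ge2Q$ give
\[
\min_{p\in P}|R(f-p)|\ge\sqrt Q\,\min_{p\in P}\|f-p\|.
\]
Thus $\Lambda'$ is the image of $W_\Z/P_\Z$ under a linear map that stretches every vector by a factor of at least $\sqrt Q$. By \eqref{e:quot}, all sublattices of $\Lambda'$ have covolume at least $1$, and so $\Lambda'$ is wide. By Lemma \ref{l:voronoi}, the set $E'=E\cap\Vor(\Lambda')$ has $\gamma_\delta(E')\ge3/4$.

Let $g=Rf+v$ with $g\in\Z^M$, $f\in P$ and $v\in2E'$. We have seen that $g=Rf^*$ for some $f^*\in A_\Z\subset W_\Z$. The vectors $v$ and $Rf^*$ have the same projection on $(RP)^\perp$. It belongs to $\Lambda'$, so it vanishes by \eqref{e:vor}. Since $R$ is injective on $W$, we get $f^*\in P_\Z$. This is \eqref{e:force} for $Y=P$ and the set $E'$. Proposition \ref{p:round} and \eqref{e:div} complete the proof.
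\end{proof}

\section{Integer Points of Invariant Subspaces}\label{s:invariant}
We know little about the space in Proposition \ref{p:exist} beyond its invariance and its dimension. This section shows that these suffice. Here $W$ denotes an arbitrary invariant subspace.

We argue by induction on $n$. For $n=0$, the set $X$ is a point and $W$ is $0$ or $\R$. For $n\ge1$, regard $f\in\R^X$ as the list of its slices $f_0,\dots,f_{q_n-1}$, where $f_k$ is the function of the first $n-1$ columns obtained by setting $x_n=k$. There are invariant spaces $W_0$ and $W_1$ of functions of these columns such that
\[
W=(W_0\otimes\text{constants})\oplus(W_1\otimes\text{zero-sum functions}).
\]
With $d_i=\dim W_i$, we have $\dim W=d_0+(q_n-1)d_1$. Every $f\in W$ satisfies
\begin{equation}\label{e:slices}
\sum_kf_k\in W_0,\qquad f_k-f_0\in W_1,\qquad f_0\in W_0+W_1.
\end{equation}

\subsection{Divisibility}
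\begin{lemma}\label{l:divisibility}
Suppose that all $q_j$ are powers of an integer $q\ge2$. For $d\ge1$, let $[d]$ be the largest power of $q$ not exceeding $d$. If $W$ is invariant and has dimension $d\ge1$, then $[d]\av(f)\in\Z$ for all $f\in W_\Z$.
\end{lemma}
\begin{proof}
The case $n=0$ is clear. Let $n\ge1$. If $d_0=0$, then $\av(f)=0$. If $1\le d_0\le d_1$, then $q_nd_0\le d$, and so $q_n[d_0]$ divides $[d]$. Since $q_n\av(f)=\av(\sum_kf_k)$, the claim follows from \eqref{e:slices} and the induction hypothesis for $W_0$.

If $d_1<d_0$, write
\[
\av(f)=\av(f_0)+\frac1{q_n}\av\Big(\sum_k(f_k-f_0)\Big).
\]
The first term lies in $[d]^{-1}\Z$, by induction and because $\dim(W_0+W_1)\le d$. The second term is zero if $d_1=0$. Otherwise its denominator divides $q_n[d_1]$, which divides $[d]$ because $q_nd_1\le d$.
\end{proof}

\subsection{Covolumes}
Assign to $\alpha\in X$ the cost $\kappa(\alpha)=\sum_j\kappa_j(\alpha_j)$, where
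\[
\kappa_j(0)=0,\qquad\kappa_j(k)=\log q_j\quad(1\le k\le q_j-2),\qquad\kappa_j(q_j-1)=2\log q_j.
\]
A \emph{line in direction $j$} is a subset of $X$ obtained by fixing all entries but the $j$th. We order it by that entry. The next lemma is a version, for lattices, of the down-compression of set systems.

\begin{lemma}\label{l:compress}
One can assign to each invariant $W$ a set $S(W)\subset X$ so that the following hold.
\begin{enumerate}
\item $|S(W)|=\dim W$, and $W\subset W'$ implies $S(W)\subset S(W')$.
\item Each line in direction $j$ meets $S(W)$ in an initial segment of length $0$, $1$, $q_j-1$ or $q_j$.
\item $-2h(W)\le\sum_{\alpha\in S(W)}\kappa(\alpha)$.
\item For every integer $r$ we have $S(P_r)=\{\alpha:|\alpha|\le r\}$, and equality holds in part 3 for $W=P_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n=0$ take $S(0)=\emptyset$ and $S(\R)=X$. For $n\ge1$ put $q=q_n$ and
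\[
Y_0=W_0+W_1,\qquad Y_k=W_1\quad(1\le k\le q-2),\qquad Y_{q-1}=W_0\cap W_1.
\]
Define $S(W)=\bigcup_kS(Y_k)\times\{k\}$. The $Y_k$ decrease with $k$, they increase with $W$, and their dimensions add up to $\dim W$. Parts 1 and 2 follow by induction.

For part 3, let $F_k=\{f\in W:f_0=\dots=f_{k-1}=0\}$, so that $F_0=W$ and $F_q=0$. The covolume of $W_\Z$ is the product of the covolumes of the lattices $(F_k)_\Z/(F_{k+1})_\Z$. Write $W_*=W_0\cap W_1$ and $d_*=\dim W_*$, and let $W_i'$ be the orthogonal complement of $W_*$ in $W_i$. The spaces $W_*,W_0',W_1'$ are mutually orthogonal, since they are sums of distinct spaces ${\mathcal H}_I$. Moreover,
\[
W=(W_*\otimes\R^q)\oplus(W_0'\otimes\text{constants})\oplus(W_1'\otimes\text{zero-sum functions}).
\]
This shows that $f\mapsto f_k$ maps $F_k$ onto $Y_k$, with kernel $F_{k+1}$. The least squared norm of a preimage of $y$ is $\|y\|^2$ times
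\[
\frac1q\ \ \text{for }y\in W_*,\qquad
1\ \ \text{for }y\in W_0',\ k=0,\qquad
\frac{q-k}{q(q-k-1)}\ \ \text{for }y\in W_1',\ k\le q-2.
\]
In the last case the best preimage has all later slices equal to $-y/(q-k-1)$. The product of these factors, over all $k$ and counted with dimensions, is
\[
q^{-qd_*}\,q^{-(q-2)(d_1-d_*)}=q^{-(q-2)d_1-2d_*}.
\]
The image of $(F_k)_\Z$ is a sublattice of finite index in $(Y_k)_\Z$. Hence
\begin{equation}\label{e:step}
-2h(W)\le\big((q-2)d_1+2d_*\big)\log q-2\sum_kh(Y_k)=\sum_k\big(\kappa_n(k)\dim Y_k-2h(Y_k)\big).
\end{equation}
Part 3 follows by induction.

Finally, let $W=P_r$. Then $Y_0$ is the space $P_r$ on $n-1$ columns, and each other $Y_k$ is the space $P_{r-1}$ on these columns. An integer function $y\in Y_k$ has an integer preimage in $F_k$, namely $y\otimes1$ if $k=0$ and $y\otimes1_{\{x_n=k\}}$ otherwise. So \eqref{e:step} is an equality, and part 4 follows by induction.
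\end{proof}

The next proof uses the entropy argument familiar from the edge isoperimetric inequality on the cube.

\begin{lemma}\label{l:slope}
Let $W\supset P$ be invariant, of dimension $d$, and let $\lambda>0$. Then
\[
2h(P)-2h(W)\le(d-V)\max\big\{(1+1/\lambda)\log d,\ \omega(t+\lambda+1)\big\}.
\]
\end{lemma}
\begin{proof}
Let $S=S(W)$, $S_i=\{\alpha\in S:|\alpha|\ge i\}$ and $b_i=|S_i|$. By Lemma \ref{l:compress}, $b_{t+1}=d-V$, and the left side is at most the total cost of $S_{t+1}$. We give two estimates for the cost.

First, fix a set $I$ of columns and $j\in I$. Group the points of $S$ with support $I$ into lines in direction $j$. Within a group, $\alpha_j$ ranges over $\{1,\dots,q_j-2\}$ or over $\{1,\dots,q_j-1\}$. In either case the mean of $\kappa_j(\alpha_j)$ is at most $c(q_j)$. Summing over $j$ and $I$ gives
\begin{equation}\label{e:layer}
\sum_{\alpha\in S,\ |\alpha|=i}\kappa(\alpha)\le(b_i-b_{i+1})\,\omega(i).
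\end{equation}

Second, we claim that
\begin{equation}\label{e:entropy}
\sum_{\alpha\in S_{i+1}}\kappa(\alpha)\le b_i\log d.
\end{equation}
We may assume $b_i>0$. The entropy of a uniform point of $S_i$ is at least the sum, over $j$, of the conditional entropy of its $j$th entry given all the others. That is,
\[
b_i\log b_i\ge\sum_j\ \sum_{\text{lines in direction }j}k\log k,
\]
where $k$ is the number of points of $S_i$ on the line. Keep only the lines contained in $\{|\alpha|\ge i\}$. These include all lines that meet $S_{i+1}$. On such a line $k$ is $0$, $1$, $q_j-1$ or $q_j$. The sum of $\kappa_j(\alpha_j)$ over the $k$ points is, respectively, $0$, $0$, $(q_j-2)\log q_j$ or $q_j\log q_j$. In each case it is at most $k\log k$; for the third case, use that $(\log x)/(x-1)$ is decreasing. This proves \eqref{e:entropy}.

Let $i$ be the least integer with $i\ge t$ and $b_i\le(1+1/\lambda)b_{i+1}$. It exists because $b_{n+1}=0$. By \eqref{e:entropy}, the total cost of $S_{i+1}$ is at most $b_{i+1}(1+1/\lambda)\log d$.

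It remains to treat $S_{t+1}\setminus S_{i+1}$, which we may assume to be nonempty. For $k\ge0$ with $t+1+k\le i$, the proportion of its points with $|\alpha|\ge t+1+k$ is
\[
\frac{b_{t+1+k}-b_{i+1}}{b_{t+1}-b_{i+1}}\le\frac{b_{t+1+k}}{b_{t+1}}\le\Big(\frac\lambda{\lambda+1}\Big)^k,
\]
by the minimality of $i$. For larger $k$ the proportion is zero. Summing over $k$, we see that the mean of $|\alpha|$ on this set is at most $t+\lambda+1$. Since $\omega$ is concave and nondecreasing, \eqref{e:layer} and Jensen's inequality bound the mean cost on this set by $\omega(t+\lambda+1)$.
\end{proof}

\section{The Gilbert--Varshamov Bound}\label{s:GV}
We can now prove two sufficient bounds. Their constants do not depend on $n$, $t$ or the alphabet sizes.

\begin{theorem}\label{t:pure}
Suppose that $q_1,\dots,q_n$ are powers of one integer $q\ge2$, which need not be a prime power. Then, for every $1\le t\le n$,
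\[
N_{\min}\le C\ell^{7/2}\,V.
\]
\end{theorem}
\begin{proof}
Let $W$ be the subspace of Lemma \ref{l:W}, and let $d\le CV\ell$ be its dimension. By Lemma \ref{l:divisibility} and the first part of Proposition \ref{p:exist}, every multiple of $[d]$ that is at least $CV\ell^{7/2}$ is a run size. The least such multiple is at most $CV\ell^{7/2}+d$.
\end{proof}

\begin{theorem}\label{t:finite}
Let $q_1,\dots,q_n\ge2$ be arbitrary integers, let $1\le t\le n$, and let $\lambda\ge1$. Every multiple $N$ of $L$ with
\begin{equation}\label{e:threshold}
N\ge C\ell^{7/2}\max\big\{V^{1+1/\lambda},\ e^{\omega(t+\lambda+1)}\big\}
\end{equation}
is a run size.
\end{theorem}
\begin{proof}
Let $W$ be the subspace of Lemma \ref{l:W}, let $d=\dim W$, and put
\[
Q=\max\big\{d^{1+1/\lambda},\ e^{\omega(t+\lambda+1)}\big\}.
\]
Then $1\le Q\le|X|^2$. Consider the function $h+\frac12(\log Q)\dim$ on the rational subspaces between $P$ and $W$. By \eqref{e:submod}, the sum of two minimizers is a minimizer, so there is a unique largest minimizer $Y$. The function is invariant under $\Gamma$, and hence so is $Y$. (This is the usual argument for the canonical filtration of a lattice \cite{Gra}.)

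Lemma \ref{l:slope}, applied to $Y$, gives $2h(P)-2h(Y)\le(\dim Y-V)\log Q$. So $P$ is also a minimizer, and the second part of Proposition \ref{p:exist} applies. Since $d\le CV\ell$ and $\lambda\ge1$, the quantity $V\ell^2+Q$ is at most $C\ell^2$ times the maximum in \eqref{e:threshold}.
\end{proof}

\section{Asymptotic Analysis}\label{s:asymptotic}
We turn to the scaling studied in \cite{OS}. Fix integers $s_1,\dots,s_\sigma\ge2$ and positive numbers $a_1,\dots,a_\sigma$ with sum $1$. Let $l_i$ of the $n=l_1+\dots+l_\sigma$ columns have alphabet size $s_i$, and assume that
\begin{equation}\label{e:scaling}
l_i/n\to a_i,\qquad t/n\to\mu\in(0,1)\qquad\text{as }n\to\infty.
\end{equation}
With $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, define
\begin{equation}\label{e:G}
G(\mu)=\max\Big\{\sum_ia_i\big(\theta_i\log(s_i-1)+H(\theta_i)\big):\ 0\le\theta_i\le1,\ \sum_ia_i\theta_i\le\mu\Big\}.
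\end{equation}
The limits
\[
\frac1n\log V(\lfloor t/2\rfloor)\to G(\mu/2),\qquad\frac1n\log V\to G(\mu)
\]
are those of \cite[Theorem 4.2 and Section 6]{OS}. They also follow from Stirling's formula, because $V(r)$ is a sum of at most $(n+1)^\sigma$ terms of the form $\prod_i\binom{l_i}{k_i}(s_i-1)^{k_i}$.

Let $v_p(s)$ be the exponent of the prime $p$ in $s$, and define
\[
D(\mu)=\sum_p\log p\ \max_u\sum_iu_iv_p(s_i),\qquad\Omega(\mu)=\max_u\sum_iu_ic(s_i).
\]
Each maximum is over the vectors $u$ with $0\le u_i\le a_i$ and $\sum_iu_i\le\mu$. Both functions are continuous. The definitions of $L$ and $\omega$ give $\frac1n\log L\to D(\mu)$ and $\frac1n\omega(t)\to\Omega(\mu)$. Put
\[
\mu_0=1-1/\min_is_i\ \ge\ 1/2.
\]

\begin{lemma}\label{l:compare}
If $0<\mu<\mu_0$, then $\Omega(\mu)<G(\mu)$.
\end{lemma}
\begin{proof}
For $z\in(0,1)$ put
\[
\theta_i=\frac{(s_i-1)z}{1+(s_i-1)z},\qquad g_i=\log(1+(s_i-1)z).
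\]
Since $\mu<\sum_ia_i(1-1/s_i)$, we can choose $z$ so that $\sum_ia_i\theta_i=\mu$. Substitution in \eqref{e:G} gives $G(\mu)\ge\sum_ia_ig_i-\mu\log z$.

Let $u$ attain $\Omega(\mu)$, so that $\sum_iu_i=\mu$. Put $k=\min_is_i-1$ and $g=\log(1+kz)>0$. Then $g_i\ge g$, and by concavity $g/k\ge g_i/(s_i-1)$. The assumption $\mu<\mu_0$ says that $1-\mu>\mu/k$. Therefore
\[
\sum_i(a_i-u_i)g_i\ge(1-\mu)g>\frac{\mu g}k\ge\sum_i\frac{u_ig_i}{s_i-1}.
\]
It follows that
\[
G(\mu)>\sum_iu_i\Big(\frac{s_ig_i}{s_i-1}-\log z\Big).
\]
The inequality of arithmetic and geometric means gives $1+(s_i-1)z\ge s_iz^{(s_i-1)/s_i}$. So the expression in parentheses is at least $c(s_i)$.
\end{proof}

The following is our main result.

\begin{theorem}\label{t:main}
Assume \eqref{e:scaling}, with $0<\mu<\mu_0$.
\begin{enumerate}
\item There is a constant $C_0$, depending only on $\mu$, the $s_i$ and the $a_i$, such that for large $n$ every multiple $N$ of $L$ with $N\ge C_0n^{7/2}V$ is a run size.
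\item We have
\begin{align*}
\liminf_n\frac1n\log N_{\min}&\ge\max\{D(\mu),G(\mu/2)\},\\
\limsup_n\frac1n\log N_{\min}&\le\max\{D(\mu),G(\mu)\}.
\end{align*}
\item If $D(\mu)>G(\mu)$, then for large $n$ the run sizes are exactly the positive multiples of $L$. In particular, $N_{\min}=L$.
\end{enumerate}
For $\mu_0\le\mu<1$, parts 2 and 3 hold with $\max\{G(\mu),\Omega(\mu)\}$ in place of $G(\mu)$.
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and apply Theorem \ref{t:finite} with $\lambda=\varepsilon n$. We have
\[
\ell=O(n),\qquad V^{1/\lambda}\le(\max_is_i)^{1/\varepsilon},\qquad\frac1n\omega(t+\lambda+1)\to\Omega(\mu+\varepsilon).
\]
If $\mu<\mu_0$, Lemma \ref{l:compare} lets us choose $\varepsilon$ with $\Omega(\mu+\varepsilon)<G(\mu)$. Then $e^{\omega(t+\lambda+1)}\le V$ for large $n$, and part 1 follows. Part 1 gives $N_{\min}\le L+C_0n^{7/2}V$, which together with \eqref{e:lower} gives part 2. If $D(\mu)>G(\mu)$, then $L\ge C_0n^{7/2}V$ for large $n$, which gives part 3.

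For any $\mu\in(0,1)$, the right side of \eqref{e:threshold} has growth rate $\max\{G(\mu),\Omega(\mu+\varepsilon)\}$. The last assertion follows in the same way, since $\varepsilon$ can be taken arbitrarily small.
\end{proof}

\begin{remark}\label{r:sharp}
For binary arrays $\mu_0=1/2$, and part 1 is false for every $\mu\in(1/2,1)$. To see this, suppose that $n/2\le t<n$ and that $N/2^t$ is odd. Let $z(x)$ be the multiplicity of the row $x$ in an OA with $N$ rows, and put $\hat z(I)=\sum_xz(x)(-1)^{\sum_{j\in I}x_j}$. Then $\hat z(\emptyset)=N$, and $\hat z(I)=0$ for $1\le|I|\le t$. If $|I|=t+1$, the number of rows that vanish on $I$ is $(N+\hat z(I))/2^{t+1}$. Hence $|\hat z(I)|\ge2^t$ for these $I$. As in Friedman's argument \cite{Fri}, counting ordered pairs $x\sim y$ at Hamming distance $1$ gives
\[
0\le2^n\sum_{x\sim y}z(x)z(y)=\sum_I(n-2|I|)\hat z(I)^2\le nN^2-2\cdot4^t\binom n{t+1}.
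\]
So such run sizes grow at rate at least $\mu\log2+H(\mu)/2$. By the strict concavity of $H$, this exceeds $\log2=G(\mu)$.
\end{remark}

\section{Numerical Results}\label{s:numerical}
\paragraph{Example 1.}
We take the alphabets of the first example in \cite{OS}: $s=(13,10,7,5)$ and $l_i=n/4$. Then $\mu_0=4/5$ and
\[
D(\mu)=\min\{\mu,\tfrac14\}\log182+\min\{\mu,\tfrac12\}\log5.
\]
The mean of the numbers $s_i-1$ is $7.75$. Hence, for $0<z\le1$,
\[
V\le z^{-t}\prod_j(1+(q_j-1)z)\le z^{-t}(1+7.75z)^n.
\]
The choice $z=\mu/7.75$ gives $G(\mu)\le\mu\log(7.75e/\mu)$. This is less than $D(\mu)=\mu\log910$ for $0.024\le\mu\le1/4$. The choice $z=1/7.75$ gives $G(\mu)\le\log2+\mu\log7.75$, which is less than $D(\mu)$ for $1/4\le\mu\le1/2$. For $t\ge n/2$ we have $L=|X|$, and the full factorial is optimal.

Thus, for every fixed $\mu\in[0.024,1)$ and all large $n$, divisibility alone decides whether an array exists. For the value $\mu=0.05$ used in \cite{OS} we get $N_{\min}=910^t$. The growth rate is $0.3407$, while the Rao rate computed there is $0.1681$. We have not estimated how large $n$ must be.

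\paragraph{Example 2.}
Let all columns have the same alphabet size $s$. By Theorem \ref{t:pure}, for $\mu<1-1/s$,
\[
\limsup_n\frac1n\log N_{\min}\le\mu\log(s-1)+H(\mu)<\log s.
\]
The Bierbrauer--Friedman bound \cite{Bie,Fri} states that $N\ge s^n\big(1-\frac{(s-1)n}{s(t+1)}\big)$. It shows that the growth rate is $\log s$ for $\mu>1-1/s$. So, for every $s$, the value $1-1/s$ is the threshold for the existence of arrays that are exponentially smaller than the full factorial.

The table gives the rates for $s=6$. Its last row is the rate of the product of a binary and a ternary array that meet their own GV bounds. This rate already reaches the trivial value $\log6=1.792$ at $\mu=2/3$, whereas the threshold is $5/6$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\mu$ & 0.10 & 0.25 & 0.50 & 0.75\\
\hline
Rao bound (lower) & 0.279 & 0.578 & 0.965 & 1.265\\
Theorem \ref{t:pure} (upper) & 0.486 & 0.965 & 1.498 & 1.769\\
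Product construction (upper) & 0.719 & 1.298 & 1.733 & 1.792\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{Ban} W. Banaszczyk, Inequalities for convex bodies and polar reciprocal lattices in $\R^n$, \emph{Discrete Comput. Geom.} 13 (1995), 217--231.
\bibitem{BM} J. H. Beder and M. A. McComack, A note on the minimum size of an orthogonal array, arXiv:1508.06558.
\bibitem{Bie} J. Bierbrauer, Bounds on orthogonal arrays and resilient functions, \emph{J. Combin. Des.} 3 (1995), 179--183.
\bibitem{CDLP} K.-M. Chung, D. Dadush, F.-H. Liu and C. Peikert, On the lattice smoothing parameter problem, \emph{Proc. IEEE Conference on Computational Complexity}, 2013.
\bibitem{FXH} K. Feng, L. Xu and F. J. Hickernell, Linear error-block codes, \emph{Finite Fields Appl.} 12 (2006), 638--652.
\bibitem{Fri} J. Friedman, On the bit extraction problem, \emph{Proc. 33rd IEEE Symposium on Foundations of Computer Science}, 1992, 314--319.
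\bibitem{Gra} D. R. Grayson, Reduction theory using semistability, \emph{Comment. Math. Helv.} 59 (1984), 600--634.
\bibitem{HS} N. Harvey and A. Sahami, Explicit orthogonal arrays and universal hashing with arbitrary parameters, arXiv:2405.08787.
\bibitem{HSS} A. S. Hedayat, N. J. A. Sloane and J. Stufken, \emph{Orthogonal Arrays: Theory and Applications}, Springer, 1999.
\bibitem{KP} D. Kazhdan and A. Polishchuk, Almost invariant subspaces and operators, arXiv:2107.08085.
\bibitem{KLP} G. Kuperberg, S. Lovett and R. Peled, Probabilistic existence of regular combinatorial structures, \emph{Geom. Funct. Anal.} 27 (2017), 919--972.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LO} S. Ling and F. \"Ozbudak, Constructions and bounds on linear error-block codes, \emph{Des. Codes Cryptogr.} 45 (2007), 297--316.
\bibitem{OS} F. \"Ozbudak and A. D. Sezer, Approximation of bounds on mixed level orthogonal arrays, arXiv:0903.3438; published in \emph{Adv. in Appl. Probab.} 43 (2011), 399--421. We use the numbering of the arXiv version.
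\bibitem{Rao} C. R. Rao, Factorial experiments derivable from combinatorial arrangements of arrays, \emph{Suppl. J. Roy. Statist. Soc.} 9 (1947), 128--139.
\bibitem{RS} O. Regev and N. Stephens-Davidowitz, A reverse Minkowski theorem, \emph{Ann. of Math.} 199 (2024), 1--49.
\bibitem{Tro} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{YAPW} Y. Yehezkeally, H. Al Kim, S. Puchinger and A. Wachter-Zeh, Bounds on mixed codes with finite alphabets, arXiv:2212.09314.
\end{thebibliography}

\end{document}
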